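# Block Disclosure under Local Information Privacy: The Asymptotic Utility of Generic Sources to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds $n$ i.i.d. samples of useful data $Y$, correlated with private data $X$ that it cannot see. It releases one message, subject to a single Local Information Privacy (LIP) budget $\epsilon$ for the whole private block. We assume that the source has positive probabilities, an invertible leakage matrix, and a unique maximum-likelihood estimate of $X$ from each value of $Y$.

Letter-by-letter mechanisms, including the information geometric designs of Zamani, Sadeghi and Skoglund, disclose only $O(\epsilon^2)$ nats for small $\epsilon$, however large $n$ is. We show that for fixed $\epsilon>0$ the optimum lies, up to $o(1)$, between $nR+\log(e^\epsilon-1)$ and $nR+\log(e^\epsilon-e^{-\epsilon})$, where $R=-\mathbb E\log\max_xP_{Y|X}(Y|x)$. The two values differ by less than one bit, and each is attained by some sources. Under Local Differential Privacy (LDP), the first value is exact for every such source.

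These statements persist when $\log(1/\epsilon)=o(n^{1/3})$, and the exponent $1/3$ is sharp. For an open set of sources and $n^{1/3}\ll\log(1/\epsilon)\ll n$, the utility exceeds $nR+\log\epsilon$ by $\Theta(\log^{3/2}(1/\epsilon)/\sqrt n)$.

## I. Introduction

Consider an agent who wishes to describe useful data $Y$ to a user. The data is correlated with a secret $X$, and the disclosed variable $U$ must be computed from $Y$ alone. The utility is $I(U;Y)$. LIP requires that no output change the probability of any value of the secret by a factor outside $[e^{-\epsilon},e^\epsilon]$.

In [1], this problem is studied for an invertible leakage matrix and small $\epsilon$, using the local approximation of [2]. The resulting binary mechanisms come from a singular vector and have utility of order $\epsilon^2$. In [3], perfect privacy is reduced to a linear program, whose value is zero for an invertible leakage matrix. In [4], optimal LIP and LDP mechanisms are found by vertex enumeration. The local method has since been extended to multi-level, sparse and $\alpha$-lift constraints [5]–[7].

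These results suggest that an invertible leakage matrix and a small budget leave little to disclose. We ask how much can be gained by processing $n$ samples jointly under the same total budget.

The closest asymptotic results concern Rényi resolvability. In [8] and [9], the least rate of a codebook whose channel output approximates a product distribution is determined, including for the divergence of order infinity. The binary case is also treated in [10]. For the channel $P_{X|Y}$, the order-infinity rate is $H(Y)-R$, so our leading term $nR$ is the one these works predict. In [11], second-order expansions are given for privacy amplification under $f$-divergence criteria. To our knowledge, the terms after $nR$ have not been determined for the point-wise criteria of [1].

We obtain the following results for sources satisfying the three assumptions in the abstract.

1. A hashing mechanism achieves $nR+\log(e^\epsilon-1)-o(1)$ under LDP, and hence under LIP and max-lift (Theorem 1).
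2. If $\epsilon$ is bounded and $\log(1/\epsilon)=o(n^{1/3})$, this is asymptotically optimal under LDP and within one bit of optimal under LIP (Theorem 2). For fixed $\epsilon$ there is therefore no term of order $\sqrt n$ or $\log n$.
3. Both ends of the LIP interval occur (Theorems 3 and 4).
4. For an open set of sources, the formulas fail beyond the scale $\log(1/\epsilon)\asymp n^{1/3}$. We determine the order of the correction down to $\epsilon=e^{-cn}$, for a constant $c>0$ (Theorem 4).

The exponent $1/3$ also governs noisy population recovery [12], [13], and that problem motivated the construction in item 4.

## II. System Model and Problem Formulation

Let $P_{XY}$ be a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal X|=|\mathcal Y|=K\ge2$. Write $P(y|x)$ for $P_{Y|X}(y|x)$. Throughout the paper the source is *regular*, meaning that:

- **(A1)** the leakage matrix $P_{X|Y}$, or equivalently $P_{Y|X}$, is invertible;
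- **(A2)** every entry of $P_{XY}$ is positive;
- **(A3)** for each $y$, the maximum $m(y)\triangleq\max_xP(y|x)$ is attained at a unique $\hat x(y)$.

Regular sources form an open set of full measure. Logarithms are natural, and
$$R\triangleq-\sum_yP_Y(y)\log m(y)>0 .$$

Bold letters denote sequences of length $n$, and $(\mathbf X,\mathbf Y)\sim P_{XY}^{\otimes n}$. A mechanism is a kernel $P(u|\mathbf y)$ with finitely many outputs, so $\mathbf X-\mathbf Y-U$ is a Markov chain. Its *lift* is $P(u|\mathbf x)/P(u)$. We consider three constraints, each imposed for all $u,\mathbf x,\mathbf x'$:
$$
\begin{aligned}
\text{LDP:}&\quad P(u|\mathbf x)\le e^\epsilon P(u|\mathbf x'),\\
\text{LIP:}&\quad e^{-\epsilon}\le P(u|\mathbf x)/P(u)\le e^\epsilon,\\
\text{max-lift:}&\quad P(u|\mathbf x)/P(u)\le e^\epsilon .
\end{aligned}
$$
Let $g_n^{\rm LDP}(\epsilon)$, $g_n^{\rm LIP}(\epsilon)$ and $g_n^{\rm lift}(\epsilon)$ be the suprema of $I(U;\mathbf Y)$ under these constraints. Each constraint implies the next, so
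$$g_n^{\rm LDP}(\epsilon)\le g_n^{\rm LIP}(\epsilon)\le g_n^{\rm lift}(\epsilon).\tag{1}$$

We fix an arbitrary $\epsilon_0>0$ and assume $0<\epsilon\le\epsilon_0$. The symbols $c$ and $C$ denote small and large positive constants, which may change between occurrences. They depend only on $P_{XY}$ and $\epsilon_0$, as do the constants in $O(\cdot)$. All results in Section IV hold for $n\ge n_0(P_{XY},\epsilon_0)$. We put
$$\omega\triangleq\frac{\log^{3/2}(n/\epsilon)}{\sqrt n}.$$
Thus $\omega\to0$ exactly when $\log(1/\epsilon)=o(n^{1/3})$.

**Remark 1.** The quantity $g_n^{\rm LIP}$ is the value of the problem in [1] for the source $P_{XY}^{\otimes n}$. Its leakage matrix is invertible, so the utility at $\epsilon=0$ is zero for every $n$.

## III. Preliminaries and Background

We apply $\hat x$ to sequences coordinate-wise, and put $m(\mathbf y)=\prod_im(y_i)$. Let $d$ be the Hamming distance, and define
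$$\mu\triangleq\min_{x,y}P(y|x)>0,\qquad \theta\triangleq\max_{y}\max_{x\ne\hat x(y)}\frac{P(y|x)}{m(y)}<1 .$$
Then
$$k(\mathbf x,\mathbf y)\triangleq\frac{P(\mathbf y|\mathbf x)}{m(\mathbf y)}\le\theta^{\,d(\mathbf x,\hat x(\mathbf y))}.\tag{2}$$
The map $\hat x$ is not constant, since one probability vector cannot exceed another in every coordinate.

For a function $q$ on $\mathcal Y^n$, let $Tq(\mathbf x)\triangleq\sum_{\mathbf y}P(\mathbf y|\mathbf x)q(\mathbf y)$. Given a mechanism, put $q_u(\mathbf y)=P(u|\mathbf y)/P(u)$. The lift is then $Tq_u$, and
$$I(U;\mathbf Y)=nR+\mathbb E\log\big(q_U(\mathbf Y)m(\mathbf Y)\big).\tag{3}$$
We call $q_u(\mathbf y)m(\mathbf y)$ the *height* of $\mathbf y$. It is the contribution of the single sequence $\mathbf y$ to the lift at $\hat x(\mathbf y)$.

The next bound is our baseline. Let $\sigma_{\max}$ be the largest singular value of the matrix $W=\mathrm{diag}(P_Y)^{-1/2}P_{X|Y}^{-1}\,\mathrm{diag}(P_X)^{1/2}$ used in [1], [2].

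**Proposition 1.** *Every $\epsilon$-LIP mechanism of the form $\prod_iP_i(u_i|y_i)$ has utility at most $\sigma_{\max}^2\,\epsilon(e^\epsilon-1)$.*

*Proof.* Let $e^{-\epsilon_i}$ be the least lift of the $i$th component. Lifts multiply, so $\sum_i\epsilon_i\le\epsilon$, and each component has lift at most $e^\epsilon$. For each $x$, the $i$th lift has mean one under $P_{U_i}$. Its variance is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon_i})$. Hence
$$I(U_i;Y_i)\le\mathbb E\,\chi^2(P_{Y_i|U_i}\|P_Y)\le\sigma_{\max}^2\,\mathbb E\,\chi^2(P_{X_i|U_i}\|P_X)\le\sigma_{\max}^2(e^\epsilon-1)\epsilon_i .$$
Summing over $i$ completes the proof. ∎

We use Hoeffding's inequality, the method of types, and the following tail bound.

**Proposition 2** ([14, Lemma 2.3]). *Let $w\ge4$ be even, and let $S$ be a sum of $w$-wise independent random variables with values in $[0,1]$. For $z>0$,*
$$\Pr\{|S-\mathbb ES|\ge z\}\le8\left(\frac{w\,\mathbb ES+w^2}{z^2}\right)^{w/2}.$$

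Finally, $\mathrm{Ch}_l$ denotes the Chebyshev polynomial defined by $\mathrm{Ch}_l(\cos\varphi)=\cos l\varphi$.

## IV. Main Results

We first prove lower and upper bounds for all regular sources. We then exhibit sources for which each bound is tight.

### A. Lower Bound: A Hashing Mechanism

Each output $u$ will name a codebook $\mathcal C_u$ that contains $\mathbf Y$. The following lemma supplies the codebooks. Its parameters $\mathcal T$ and $\mathcal F$ are needed only in Section IV-D.

**Lemma 1.** *For every sufficiently small $\nu>0$, there are $\tau>0$, $\gamma\in(0,\nu]$ and an integer $w$ such that the following holds for all large $n$.*

*Let $\mathcal T\subseteq\mathcal Y^n$ be a union of type classes, and let $a\in[e^{-\gamma n},e^{\epsilon_0}]$. Let $\mathcal F$ consist of at most $2K^n$ functions $f:\mathcal T\to[0,1]$, each with $\sum_{\mathbf y}f(\mathbf y)m(\mathbf y)\le e^{-3\nu n}$. Say that $\mathbf y$ is* near *$\mathbf x$ if $d(\mathbf x,\hat x(\mathbf y))\le\tau n$.*

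*There are sets $\mathcal C_1,\dots,\mathcal C_M\subseteq\mathcal T$, with $M\le e^{Cn}$, that have these properties.*

*(i) Each $\mathbf y\in\mathcal T$ lies in exactly $Mm(\mathbf y)/a_{\mathbf y}$ of the sets, where $a(1-e^{-n})\le a_{\mathbf y}\le a$.*

*(ii) For all $u$ and $\mathbf x$, at most one member of $\mathcal C_u$ is near $\mathbf x$. For each $u$, the probability that a member of $\mathcal C_u$ is near $\mathbf X$ is at most $e^{-\gamma n}$.*

*(iii) For all $u$ and $\mathbf x$,*
$$\Big|\sum_{\mathbf y\in\mathcal C_u\text{ not near }\mathbf x}a_{\mathbf y}k(\mathbf x,\mathbf y)-P(\mathcal T|\mathbf x)\Big|\le e^{-\gamma n}.$$

*(iv) For all $u$ and all $f\in\mathcal F$, we have $\sum_{\mathbf y\in\mathcal C_u}f(\mathbf y)\le w$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every regular source and $e^{-cn}\le\epsilon\le\epsilon_0$,*
$$g_n^{\rm LDP}(\epsilon)\ge nR+\log(e^\epsilon-1)-e^{-cn}.$$

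*Proof.* Fix $\nu$, put $\eta=e^{-\gamma n}$, and assume $\epsilon\ge\sqrt\eta$. Apply Lemma 1 with $\mathcal T=\mathcal Y^n$, with $\mathcal F$ empty, and with
$$a=e^\epsilon(1-\eta)-1-\eta=(e^\epsilon-1)\big(1-O(\sqrt\eta)\big).$$
Given $\mathbf y$, release a uniformly random $u$ such that $\mathbf y\in\mathcal C_u$. By (i)–(iii),
$$MP(u|\mathbf x)=\sum_{\mathbf y\in\mathcal C_u}a_{\mathbf y}k(\mathbf x,\mathbf y)\in[1-\eta,\ 1+a+\eta].$$
The endpoints have ratio $e^\epsilon$, so the mechanism satisfies LDP.

Averaging over $\mathbf X$ and using (ii) gives $MP(u)\le1+C\eta$. Thus $H(U)\ge\log M-C\eta$. By (i),
$$H(U|\mathbf Y)\le\log M-nR-\log a-\log(1-e^{-n}).$$
Subtracting proves the theorem. ∎

**Remark 2.** In Appendix A, the output consists of a syndrome of $\hat x(\mathbf Y)$ and a noisy hash value. It has $O(n)$ bits. For a rational source, with $a$ rounded down to $O(n)$ bits, encoding takes polynomial time. A randomly drawn parity-check matrix and hash function are valid with probability at least $1-e^{-cn}$.

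### B. Upper Bounds

By (3), a converse amounts to a bound on heights. A height clearly cannot exceed the maximum of the lift. We show that it can hardly exceed the *oscillation* of the lift, which is much smaller when $\epsilon$ is small.

The proof needs a one-sided estimate for the elementary symmetric polynomials $e_r$. Related two-sided estimates appear in [15].

**Lemma 2.** *If $s_1,\dots,s_n\in[-1,1]$ and $r\in[2,n]$ is even, then*
$$e_r(s_1,\dots,s_n)\ge-\big(12\sqrt{n/r}\big)^r.$$

*Proof.* See Appendix A. ∎

We combine this estimate with Chebyshev extrapolation, a device familiar from Littlewood-type problems [16].

**Lemma 3.** *Let $q\ge0$ satisfy $\alpha\le Tq\le\beta$ on $\mathcal X^n$. Let $r\in[2,cn]$ be even, and put $\Omega=r^{3/2}/\sqrt n$. For every $\mathbf y$,*
$$q(\mathbf y)m(\mathbf y)\le e^{C(\sqrt\Omega+\Omega)}\big(\beta-\alpha+\beta e^{-r}\big).$$

*Proof.* Fix $\mathbf y$, and let $a=q(\mathbf y)m(\mathbf y)$ and $\mathbf z=\hat x(\mathbf y)$. Choose $x_i\ne z_i$ for each $i$. For $t\in[0,1]$, define
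$$P_t(\mathbf y')=\prod_i\big[(1-t)P(y_i'|z_i)+tP(y_i'|x_i)\big],\qquad B(t)=\sum_{\mathbf y'\ne\mathbf y}q(\mathbf y')P_t(\mathbf y').$$
The sum $B(t)+q(\mathbf y)P_t(\mathbf y)$ is an average of values of $Tq$. Also $P_t(\mathbf y)\le m(\mathbf y)e^{-(1-\theta)nt}$. Therefore
$$B(0)\le\beta-a,\qquad\alpha-ae^{-(1-\theta)nt}\le B(t)\le\beta.\tag{4}$$

The $r$th derivative of $P_t(\mathbf y')$ is $r!\,P_t(\mathbf y')\,e_r(s_1,\dots,s_n)$, where $s_i$ is the logarithmic derivative of the $i$th factor. Since $|s_i|\le1/\mu$ and $q\ge0$, Lemma 2 gives
$$\frac{B^{(r)}(t)}{r!}\ge-\beta\,(eD)^{-r},\qquad D\triangleq\frac\mu{12e}\sqrt{\frac rn}.\tag{5}$$

Set
$$C_1=\frac{48e}{\mu(1-\theta)},\qquad s=16C_1\Omega+\frac2{\sqrt\Omega},\qquad t_0=\frac s{(1-\theta)n}.$$
We have $s/\sqrt{rn}\le16C_1r/n+2n^{-1/4}$. Hence $t_0/D=C_1s/(4\sqrt{rn})\le1/4$ when $c$ is small and $n$ is large.

Let $t_1,\dots,t_r$ be the $r$ points of $[-1,1]$ where $|\mathrm{Ch}_{r-1}|=1$, mapped affinely to $[t_0,D]$. Let $b_1,\dots,b_r$ be the values at $0$ of the corresponding Lagrange polynomials. They sum to one and alternate in sign, so
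$$\sum_j|b_j|=\mathrm{Ch}_{r-1}\Big(\frac{D+t_0}{D-t_0}\Big)=\cosh\Big(2(r-1)\operatorname{artanh}\sqrt{t_0/D}\Big).$$
Consequently, the positive $b_j$ have sum
$$\Gamma=\cosh^2\Big((r-1)\operatorname{artanh}\sqrt{t_0/D}\Big)\le\cosh^2\sqrt{C_1s\Omega}\le\min\{e^{C_1s\Omega},e^{s/2}\}.\tag{6}$$
Here we used $\operatorname{artanh}v\le2v$ on $[0,1/2]$, and $C_1\Omega\le s/16$.

Because $r$ is even, the interpolation remainder formula gives
$$B(0)=\sum_jb_jB(t_j)+\frac{B^{(r)}(\xi)}{r!}\prod_jt_j$$
for some $\xi\in[0,D]$. By (4) and (5),
$$\beta-a\ge\Gamma(\alpha-ae^{-s})-(\Gamma-1)\beta-\beta e^{-r}.$$
Rearranging, and using $\Gamma\ge1$ and $\Gamma e^{-s}\le e^{-s/2}$, we obtain
$$a\le\frac\Gamma{1-e^{-s/2}}\,\big(\beta-\alpha+\beta e^{-r}\big).$$
Now $(1-e^{-s/2})^{-1}\le1+2/s\le1+\sqrt\Omega$. The first bound in (6) gives $\log\Gamma\le C\sqrt\Omega$ for $\Omega\le1$. The second gives $\log\Gamma\le C\Omega$ for $\Omega\ge1$. ∎

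**Theorem 2.** *For every regular source and $e^{-cn}\le\epsilon\le\epsilon_0$,*
$$
\begin{aligned}
g_n^{\rm LDP}(\epsilon)&\le nR+\log(e^\epsilon-1)+C(\sqrt\omega+\omega),\\
g_n^{\rm LIP}(\epsilon)&\le nR+\log(e^\epsilon-e^{-\epsilon})+C(\sqrt\omega+\omega),\\
g_n^{\rm lift}(\epsilon)&\le nR+\epsilon .
\end{aligned}
$$

*Proof.* The last bound follows from (3), since $q_u(\mathbf y)m(\mathbf y)\le Tq_u(\hat x(\mathbf y))\le e^\epsilon$.

For the other two, apply Lemma 3 to each $q_u$, with $r$ the least even integer that is at least $\log(n/\epsilon)$. Then $\Omega\le C\omega$ and $e^{-r}\le\epsilon/n$.

- Under LIP, take $\alpha=e^{-\epsilon}$ and $\beta=e^\epsilon$.
- Under LDP, take $\alpha=\min Tq_u\le1$ and $\beta=e^\epsilon\alpha$, so that $\beta-\alpha\le e^\epsilon-1$.

In both cases $\beta e^{-r}\le C(e^\epsilon-1)/n$. Since $1/n\le\omega$, substitution in (3) proves the bounds. ∎

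**Corollary 1.** *For every regular source, if $\epsilon\le\epsilon_0$ and $\log(1/\epsilon)=o(n^{1/3})$, then*
$$g_n^{\rm LDP}(\epsilon)=nR+\log(e^\epsilon-1)+o(1)$$
*and*
$$0\le g_n^{\rm LIP}(\epsilon)-g_n^{\rm LDP}(\epsilon)\le\log(1+e^{-\epsilon})+o(1).$$

*Proof.* Combine (1) with Theorems 1 and 2, noting that $e^\epsilon-e^{-\epsilon}=(e^\epsilon-1)(1+e^{-\epsilon})$. ∎

### C. Sources that Attain the Lower Bound

A *resampling source* has $\mathcal X=\mathcal Y$, a positive marginal $P_X=p$, and
$$P(y|x)=\rho\,\mathbf 1\{y=x\}+(1-\rho)p(y),\qquad0<\rho<1.$$
Such a source is regular, with $P_Y=p$ and $m(y)=\rho+(1-\rho)p(y)$. Doubly symmetric binary sources with crossover probability in $(0,1/2)$ are examples. The proof below adapts the binomial-moment method for undetected error probabilities [17].

**Theorem 3.** *For a resampling source and $e^{-cn}\le\epsilon\le\epsilon_0$, each of $g_n^{\rm LDP}(\epsilon)$, $g_n^{\rm LIP}(\epsilon)$ and $g_n^{\rm lift}(\epsilon)$ equals*
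$$nR+\log(e^\epsilon-1)+O(e^{-cn}).$$

*Proof.* By Theorem 1 and (1), it suffices to bound $g_n^{\rm lift}$ from above. Fix an output $u$ and write $q=q_u$.

Let the random set $S$ contain each coordinate independently with probability $\rho$. Then $T$ is the average over $S$ of conditional expectation given $\mathbf Y_S$. Since $\mathbb Eq(\mathbf Y)=1$ and $Tq\le e^\epsilon$,
$$e^\epsilon\ge\mathbb E[q(\mathbf Y)\,Tq(\mathbf Y)]=\sum_S\Pr(S)\,V_S,\qquad V_S\triangleq\mathbb E\big[\mathbb E[q(\mathbf Y)|\mathbf Y_S]^2\big].$$
Jensen's inequality gives $V_S\ge1$. Keeping only the diagonal terms of the square gives
$$V_S\ge\sum_{\mathbf y}p(\mathbf y)q(\mathbf y)^2\prod_{i\notin S}p(y_i).\tag{7}$$

Observe that $\Pr(S)\prod_{i\notin S}p(y_i)=m(\mathbf y)\Pr_{\mathbf y}(S)$, where $\Pr_{\mathbf y}$ includes each coordinate $i$ independently with probability $\rho/m(y_i)$. These probabilities are at least $\rho'\triangleq\rho/\max_ym(y)>\rho$.

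Use $V_S\ge1$ when $|S|\le(\rho+\rho')n/2$, and use (7) otherwise. With $\eta=e^{-n(\rho'-\rho)^2/2}$, Hoeffding's inequality yields
$$e^\epsilon\ge(1-\eta)\Big(1+\mathbb E\big[q(\mathbf Y)m(\mathbf Y)\,\big|\,U=u\big]\Big).$$
By (3) and Jensen's inequality, $I(U;\mathbf Y)\le nR+\log\big(e^\epsilon/(1-\eta)-1\big)$. For $\epsilon\ge\sqrt\eta$, this is the required bound. ∎

### D. Sources that Attain the Upper Bounds

Let $Z=\hat x(Y)$, and draw $Y'$ from $P(\cdot|Z)$. We call a regular source *separated* if
$$I(Z;Y')>H(Y)-R.\tag{8}$$
This condition is open, and Example 2 shows that it can hold. For such sources, each typical $\mathbf y$ has a *shell* of atypical sequences. Changing the mechanism on the shell changes the lift around $\hat x(\mathbf y)$ at a negligible cost in utility.

**Lemma 4.** *Let the source be separated. Fix a sufficiently small $\nu$, and take $\tau,\gamma$ from Lemma 1. There are a constant $\kappa\in(0,\gamma]$, a union $\mathcal T$ of type classes with $\Pr\{\mathbf Y\notin\mathcal T\}\le e^{-\kappa n}$, and sets $\mathcal S_{\mathbf y}\subseteq\mathcal Y^n\setminus\mathcal T$ for $\mathbf y\in\mathcal T$, with these properties.*

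*(i) For every $\mathbf y'$, we have $\sum_{\mathbf y\in\mathcal T:\,\mathbf y'\in\mathcal S_{\mathbf y}}m(\mathbf y)\le e^{-4\nu n}$.*

*(ii) For every $\mathbf x$ and every $\mathbf y\in\mathcal T$, either $P(\mathcal S_{\mathbf y}|\mathbf x)\ge1-e^{-\kappa n}$ or $k(\mathbf x,\mathbf y)\le e^{-\kappa n}$.*

*(iii) If $\mathbf y\in\mathcal T$ is not near $\mathbf x$, then $P(\mathcal S_{\mathbf y}|\mathbf x)\le e^{-\kappa n}$.*

*Proof.* See Appendix A. ∎

The next lemma estimates $k(\mathbf x,\mathbf y)$ from one noisy observation of $\mathbf x$. It parallels the population recovery estimators of [12], [13]. Our construction uses the Newman–Rivlin approximation of monomials [18], in the random-walk form of [19].

**Lemma 5.** *There is a constant $C_2>0$ such that, for every integer $j\in[1,cn]$ and every $\mathbf y$, some $G_{\mathbf y}:\mathcal Y^n\to\mathbb R$ satisfies, for all $\mathbf x$,*
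$$
\begin{aligned}
|TG_{\mathbf y}(\mathbf x)-k(\mathbf x,\mathbf y)|&\le2e^{-j^{3/2}/(4\sqrt n)},\\
T|G_{\mathbf y}|(\mathbf x)&\le3^j\,k(\mathbf x,\mathbf y)^{\frac12\sqrt{j/n}},\\
T(G_{\mathbf y}^2)(\mathbf x)&\le e^{C_2j}.
\end{aligned}
$$

*Proof.* See Appendix A. ∎

**Theorem 4.** *Let the source be separated.*

*(a) For $e^{-cn}\le\epsilon\le\epsilon_0$,*
$$g_n^{\rm LIP}(\epsilon)\ge nR+\log(e^\epsilon-e^{-\epsilon})-e^{-cn},\qquad g_n^{\rm lift}(\epsilon)\ge nR+\epsilon-e^{-cn}.$$

*(b) For $e^{-cn}\le\epsilon\le e^{-n^{1/3}}$,*
$$nR+\log\epsilon+c\,\omega-3\le g_n^{\rm LDP}(\epsilon)\le g_n^{\rm LIP}(\epsilon)\le nR+\log\epsilon+C\omega .$$

*Proof.* We describe a family of mechanisms and then choose a member for each part.

*The family.* Take $\mathcal T$ and the shells from Lemma 4. Let $\mathcal F$ consist of the functions
$$\mathbf y\mapsto\mathbf 1\{\mathbf y'\in\mathcal S_{\mathbf y}\}\qquad\text{and}\qquad\mathbf y\mapsto e^{\kappa n}P(\mathcal S_{\mathbf y}|\mathbf x)\,\mathbf 1\{\mathbf y\text{ not near }\mathbf x\},$$
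indexed by $\mathbf y'$ and $\mathbf x$. By Lemma 4(i) and (iii), these meet the hypotheses of Lemma 1. For any admissible $a$, we obtain codebooks such that
$$\sum_{\mathbf y\in\mathcal C_u}\mathbf 1\{\mathbf y'\in\mathcal S_{\mathbf y}\}\le w,\qquad\sum_{\mathbf y\in\mathcal C_u\text{ not near }\mathbf x}P(\mathcal S_{\mathbf y}|\mathbf x)\le we^{-\kappa n}.\tag{9}$$

Put $\Sigma_u=\bigcup_{\mathbf y\in\mathcal C_u}\mathcal S_{\mathbf y}$. By Lemma 1(i) and Lemma 4(i), any given $\mathbf y'$ lies in $\Sigma_u$ for at most a fraction $2e^{-4\nu n}/a\le e^{-\kappa n}$ of the indices $u$.

Let $F_u:\mathcal Y^n\to[-1,1]$ be any functions that vanish outside $\Sigma_u$. Their average $\bar F=\frac1M\sum_uF_u$ then satisfies $|\bar F|\le e^{-\kappa n}$. For $\mathbf y\in\mathcal T$, release a uniformly random $u$ with $\mathbf y\in\mathcal C_u$. For $\mathbf y\notin\mathcal T$, use
$$P(u|\mathbf y)=\frac{1-F_u(\mathbf y)}{M(1-\bar F(\mathbf y))}.$$

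Let $\mathbf y^*$ be the member of $\mathcal C_u$ near $\mathbf x$. Terms that involve $\mathbf y^*$ are omitted when there is none. Since $F_u$ vanishes on $\mathcal T$, Lemma 1 gives
$$MP(u|\mathbf x)=1+a\,k(\mathbf x,\mathbf y^*)-TF_u(\mathbf x)+O(e^{-\kappa n}).$$
Average this over $\mathbf X$. Lemma 1(ii) and the bound $|\mathbb EF_u(\mathbf Y)|\le\Pr\{\mathbf Y\notin\mathcal T\}$ give $MP(u)=1+O(e^{-\kappa n})$. Hence
$$\Big|\frac{P(u|\mathbf x)}{P(u)}-\big(1+a\,k(\mathbf x,\mathbf y^*)-TF_u(\mathbf x)\big)\Big|\le\eta\triangleq Ce^{-\kappa n},\tag{10}$$
where $C$ does not depend on $a$ or on the $F_u$.

For the utility, we have $H(U)\ge\log M-O(e^{-\kappa n})$. The entropy $H(U|\mathbf Y=\mathbf y)$ equals $\log(Mm(\mathbf y)/a_{\mathbf y})$ on $\mathcal T$, and is at most $\log M$ elsewhere. Since $|\log(a/m(\mathbf y))|\le Cn$,
$$I(U;\mathbf Y)\ge nR+\log a-O(ne^{-\kappa n}).\tag{11}$$
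We assume below that $\epsilon\ge e^{-\kappa n/2}$.

*Part (a).* Take $F_u=b\,\mathbf 1_{\Sigma_u}$ with $b\in[0,1]$, so that $0\le TF_u\le b$. By Lemma 4(ii), either $TF_u(\mathbf x)\ge b-e^{-\kappa n}$, or the term $k(\mathbf x,\mathbf y^*)$ is absent or at most $e^{-\kappa n}$. After enlarging the constant in $\eta$, (10) shows that every lift lies in
$$\big[\,1-b-\eta,\ \max\{1,\,1-b+a\}+\eta\,\big].$$
For LIP, choose $b=1-e^{-\epsilon}-\eta$ and $a=e^\epsilon-e^{-\epsilon}-2\eta$. For max-lift, choose $b=1$ and $a=e^\epsilon-\eta$. In each case the constraint holds, and (11) gives the claim.

*Part (b).* The upper bound follows from Theorem 2, because $\omega\ge1$. For the lower bound, put
$$j=\Big\lfloor\frac{\log(1/\epsilon)}{2(C_2+2)}\Big\rfloor,\qquad\Lambda=e^{(C_2+1)j},\qquad\tilde G_{\mathbf y}=G_{\mathbf y}\,\mathbf 1_{\mathcal S_{\mathbf y}}\,\mathbf 1\{|G_{\mathbf y}|\le\Lambda\}.$$
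We bound the effect of the two truncations on $TG_{\mathbf y}(\mathbf x)$.

Removing the large values changes it by at most $T(G_{\mathbf y}^2)/\Lambda\le e^{-j}$. Restricting to the shell changes it by at most $T(|G_{\mathbf y}|\mathbf 1_{\mathcal S_{\mathbf y}^c})$. In the first case of Lemma 4(ii), this is at most $e^{(C_2j-\kappa n)/2}$, by Cauchy–Schwarz. In the second case it is at most $3^je^{-\kappa\sqrt{jn}/2}$, by Lemma 5.

Both bounds are at most $e^{-j}$ when $j/n$ is small enough, which holds for $\epsilon\ge e^{-cn}$. Therefore, for all $\mathbf x$,
$$|T\tilde G_{\mathbf y}(\mathbf x)-k(\mathbf x,\mathbf y)|\le\zeta\triangleq4e^{-j^{3/2}/(4\sqrt n)}.\tag{12}$$

Choose
$$a=\frac\epsilon{4\zeta},\qquad F_u=a\sum_{\mathbf y\in\mathcal C_u}\tilde G_{\mathbf y}.$$
Then $\epsilon/16\le a\le\epsilon e^j\le1$, so $a$ is admissible. By (9),
$$|F_u|\le a\Lambda w\le w\sqrt\epsilon\le1.$$
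Again by (9), the codewords that are not near $\mathbf x$ contribute at most $a\Lambda we^{-\kappa n}\le e^{-\kappa n}$ in absolute value to $TF_u(\mathbf x)$.

By (10) and (12), every lift is thus within $a\zeta+O(e^{-\kappa n})\le\epsilon/3$ of one. Since $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$ for $\epsilon\le1$, the mechanism satisfies LDP. Finally, (11) gives
$$I(U;\mathbf Y)\ge nR+\log\epsilon+\frac{j^{3/2}}{4\sqrt n}-\log16-o(1).$$
In the stated range $j\ge c\log(n/\epsilon)$, which completes the proof. ∎

## V. Discussion

### A. Geometrical Interpretation

View the lift of one output as a surface over $\mathcal X^n$. By (2), each codeword $\mathbf y$ adds a narrow peak at $\hat x(\mathbf y)$. The tails of the other peaks form an almost flat floor. By (3), the utility is $nR$ plus the mean logarithm of the peak height.

In Theorem 1, the floor is at level one and the peaks rise to $e^\epsilon$. LIP would permit a floor as low as $e^{-\epsilon}$ under each peak. Separated sources can use this freedom, whereas resampling sources gain nothing from it.

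A further gain is possible if a narrow depression cancels most of each peak. Lemma 3 excludes this when $\log(1/\epsilon)=o(n^{1/3})$. Theorem 4(b) constructs such depressions for separated sources beyond that scale.

### B. Exponentially Small Leakage

Let $\epsilon=e^{-nE}$ for a sufficiently small fixed $E>0$. For resampling sources, the utility per sample tends to $R-E$ under all three criteria.

For separated sources, it is asymptotically between $R-E+cE^{3/2}$ and $R-E+CE^{3/2}$ under LDP and LIP. Under max-lift it tends to $R$. For these sources, dropping the lower constraint of LIP therefore increases the rate.

### C. Limitations

We have not determined the exact LIP constant for regular sources outside the two classes above. Our proofs do not cover zero probabilities or ties in (A3). The results are asymptotic, and we have not optimized the blocklength $n_0$.

## VI. Numerical Examples

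**Example 1.** The example in [1] has
$$P_Y=\big[\tfrac14,\tfrac34\big]^T,\qquad P_{X|Y}=\begin{bmatrix}1/4&2/5\\3/4&3/5\end{bmatrix}.$$
The two conditional distributions of $Y$ are $(5/29,24/29)$ and $(5/17,12/17)$. The source is regular, and
$$R=\tfrac14\log\tfrac{17}5+\tfrac34\log\tfrac{29}{24}\approx0.448,\qquad H(Y)\approx0.562 .$$

Take $\epsilon=0.01$. The design in [1] gives about $0.0016$ nats for one sample. Since $\sigma_{\max}\approx7.40$, Proposition 1 limits every letter-by-letter mechanism to $0.0056$ nats in total, for every $n$. In contrast, Corollary 1 gives
$$nR-4.601\le g_n^{\rm LIP}(0.01)\le nR-3.911$$
for all sufficiently large $n$. Asymptotically, about $80\%$ of the entropy of the useful data can be disclosed under the same total budget.

**Example 2.** Let $P_X=(0.9,0.05,0.05)$ on $\mathbb Z_3$. Let $Y=X+N$, where $N$ is independent of $X$ and has distribution $(0.50,0.49,0.01)$. This source is regular, with $\hat x(y)=y$ and $R=\log2$. We compute
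$$P_Y=(0.475,\,0.4665,\,0.0585),\qquad P_{Y'}=(0.27083,\,0.466585,\,0.262585).$$
Hence
$$I(Z;Y')=H(Y')-H(N)\approx0.318>0.182\approx H(Y)-R,$$
and the source is separated.

For fixed $\epsilon$, Theorems 1, 2 and 4 determine all three utilities up to $o(1)$. They equal $n\log2$ plus $\log(e^\epsilon-1)$ under LDP, plus $\log(e^\epsilon-e^{-\epsilon})$ under LIP, and plus $\epsilon$ under max-lift. For $\epsilon=e^{-\sqrt n}$, the LDP and LIP utilities are both $n\log2-\sqrt n+\Theta(n^{1/4})$.

## VII. Conclusion

For regular sources, joint processing turns the bounded utility of letter-by-letter LIP mechanisms into a utility that grows linearly with the number of samples. For bounded budgets with $\log(1/\epsilon)=o(n^{1/3})$, we determined the optimum up to $o(1)$ under LDP, and asymptotically to within one bit under LIP. Over the class of regular sources, neither the LIP interval nor the exponent $1/3$ can be improved.

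## Appendix A

### Proof of Lemma 1

Identify $\mathcal X$ with a subset of $\mathbb F_p$ for a prime $p\ge K$, and let $\chi(v)=e^{2\pi\mathrm iv/p}$.

*Step 1: constants.* For $\phi\in[0,2\pi]^{\mathcal Y}$ and $v\in\mathbb F_p$, put
$$\lambda(\phi,v)=\max_x\Big|\sum_yP(y|x)\,e^{\mathrm i\phi(y)}\chi(v\hat x(y))\Big| .$$
By (A2), this equals one only if $e^{\mathrm i\phi(y)}\chi(v\hat x(y))$ is constant in $y$. Since $\hat x$ is not constant, that happens for at most one $v$ for each $\phi$. By compactness, the second largest of the numbers $\lambda(\phi,v)$, $v\in\mathbb F_p$, is at most some $\lambda_1<1$, uniformly in $\phi$.

For the same reasons, $\lambda_2\triangleq\max_x\Pr\{\hat x(Y)=x\,|\,X=x\}<1$. For every $\mathbf z$,
$$\sum_{\mathbf y:\,\hat x(\mathbf y)=\mathbf z}m(\mathbf y)\le\lambda_2^n.\tag{13}$$
We require $\nu<1/8$ and $\max\{\lambda_1^{1/4},\lambda_2\}<e^{-3\nu}$.

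*Step 2: a linear code.* Put $r=\lfloor\nu n/\log p\rfloor$, $N=p^r$ and $p_*=\max_xP_X(x)$. Let $V$ be the size of a Hamming ball of radius $2\tau n$ in $\mathbb F_p^n$. Choose $\tau>0$ so small that, for large $n$,
$$V\le p_*^{-r/2}\le\sqrt N.$$
We need a matrix $A\in\mathbb F_p^{r\times n}$ with two properties:

- $A\mathbf v\ne0$ for every nonzero $\mathbf v$ of weight at most $2\tau n$;
- for every $\mathbf b\ne0$, no symbol occurs more than $3n/4$ times in $A^T\mathbf b$.

A uniformly random matrix fails with probability at most $V/N+Npe^{-n/8}$, which is exponentially small. Fix a matrix with both properties. The second implies that it has rank $r$.

We claim that for all $\mathbf x$ and $\mathbf s$,
$$\big|N\Pr\{\mathbf Y\in\mathcal T,\ A\hat x(\mathbf Y)=\mathbf s,\ \mathbf Y\text{ not near }\mathbf x\mid\mathbf x\}-P(\mathcal T|\mathbf x)\big|\le e^{-\nu n}.\tag{14}$$
By (13), dropping the condition "not near" changes the first term by at most $NV\lambda_2^n$. After dropping it, expand
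$$N\,\mathbf 1\{A\mathbf z=\mathbf s\}=\sum_{\mathbf b\in\mathbb F_p^r}\chi\big(\mathbf b^T(A\mathbf z-\mathbf s)\big).$$
The term $\mathbf b=0$ contributes $P(\mathcal T|\mathbf x)$.

For the other terms, write the indicator of the type class with counts $(n_y)$ as the average over uniform $\phi$ of
$$e^{-\mathrm i\sum_yn_y\phi(y)}\prod_ie^{\mathrm i\phi(Y_i)}.$$
For fixed $\phi$ and $\mathbf b\ne0$, the conditional expectation factors over the coordinates. All factors have modulus at most one. By the second property of $A$, at least $n/4$ of them have modulus at most $\lambda_1$. The total error is thus at most $NV\lambda_2^n+N(n+1)^K\lambda_1^{n/4}$, which proves (14).

*Step 3: the codebooks.* Let $Q$ be the least power of two with $Q\ge e^{\epsilon_0}(e/\mu)^n$. Then $Q\ge K^n$. Index the outputs by $\mathbb F_p^r\times\mathbb Z_Q$, so that $M=NQ$.

Put $v(\mathbf y)=Mm(\mathbf y)/a\ge e^n$. Let $J_{\mathbf y}$ be the set of $\lceil v(\mathbf y)\rceil$ consecutive integers starting at
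$$\Big\lfloor2\sum_{\mathbf y'\prec\mathbf y,\ \hat x(\mathbf y')=\hat x(\mathbf y)}v(\mathbf y')\Big\rfloor,$$
where $\prec$ is the lexicographic order. This sum can be computed coordinate by coordinate, as in arithmetic coding.

Within one fiber of $\hat x$, these intervals are disjoint, because $\lfloor2v\rfloor\ge\lceil v\rceil$ for $v\ge1$. They lie in $\{0,\dots,Q-1\}$, by (13) and the inequality $2N\lambda_2^n\le e^{-\nu n}\le a$.

Let $h:\mathcal X^n\to\mathbb Z_Q$ have uniform, $w$-wise independent values, where $w\ge4$ is an even constant chosen below. A random polynomial of degree less than $w$ over the field of size $Q$ provides such a function. Define
$$\mathcal C_{(\mathbf s,l)}=\big\{\mathbf y\in\mathcal T:\ A\hat x(\mathbf y)=\mathbf s,\ \ l\in h(\hat x(\mathbf y))+J_{\mathbf y}\pmod Q\big\}.$$
Property (i) holds with $a_{\mathbf y}=av(\mathbf y)/\lceil v(\mathbf y)\rceil$.

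Each codebook contains at most one sequence from each fiber. The images under $\hat x$ of its members share a syndrome, so they are more than $2\tau n$ apart. This gives the first part of (ii).

If a member is near $\mathbf X$, then $A\mathbf X$ lies in a fixed set of size at most $V$. Since $A$ has rank $r$, each value of $A\mathbf X$ has probability at most $p_*^r$. The probability in (ii) is therefore at most $p_*^{r/2}$.

*Step 4: concentration.* Fix $u=(\mathbf s,l)$ and $\mathbf x$, and group the sum in (iii) by fibers. By (2), it is a sum of $w$-wise independent variables with values in $[0,b]$, where $b=e^{\epsilon_0}\theta^{\tau n}$.

A sequence $\mathbf y\in\mathcal T$ with $A\hat x(\mathbf y)=\mathbf s$ belongs to $\mathcal C_u$ with probability $Nm(\mathbf y)/a_{\mathbf y}$. The mean of the sum is thus the first term in (14), and is at most two. Apply Proposition 2 after dividing by $b$. A deviation of $b^{1/4}$ or more has probability at most $8(2w^2)^{w/2}b^{w/4}$.

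For (iv), we use the symmetric polynomial method of [20]. Grouping by fibers gives $w$-wise independent variables $\xi_{\mathbf z}\in[0,1]$, whose sum $S$ has mean at most $2Ne^{-3\nu n}/a\le2e^{-\nu n}$. We have
$$i\,e_i(\xi)\ge(S-i+1)\,e_{i-1}(\xi),$$
so $S\ge w$ implies $e_w(\xi)\ge1$. Hence
$$\Pr\{S\ge w\}\le\mathbb E\,e_w(\xi)\le(2e^{-\nu n})^w.$$

There are at most $3MK^n\le e^{Cn}$ events to exclude. For a sufficiently large constant $w$, their total probability is exponentially small. Finally, choose $\gamma\in(0,\nu]$ so that both $p_*^{r/2}$ and $e^{-\nu n}+b^{1/4}$ are at most $e^{-\gamma n}$ for large $n$. None of the constants depends on $a$, $\mathcal T$ or $\mathcal F$. ∎

### Proof of Lemma 2

Since $r$ is even, we may assume that $S=\sum_is_i\ge0$.

Suppose first that $S\le4\sqrt{rn}$. For complex $v$, we have $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$. On the circle $|z|=\frac14\sqrt{r/n}$, this gives
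$$\Big|\prod_i(1+zs_i)\Big|\le e^{r+r/32}.$$
Cauchy's coefficient estimate yields $|e_r|\le(4e^{33/32}\sqrt{n/r})^r$, and $4e^{33/32}<12$.

Now suppose that $S>4\sqrt{rn}$, and put $\varrho=2r/S\le1/2$. We show by induction that $e_i\ge e_{i-1}/\varrho>0$ for $1\le i\le r$. This is clear for $i=1$. Every power sum of $s_1,\dots,s_n$ has modulus at most $n$. Newton's identity and the induction hypothesis therefore give
$$i\,e_i\ge Se_{i-1}-n\sum_{l=2}^ie_{i-l}\ge(S-2n\varrho)\,e_{i-1}\ge\tfrac34S\,e_{i-1}.$$
This completes the induction, so $e_r>0$ in this case. ∎

### Proof of Lemma 4

Let $\Delta=I(Z;Y')-H(Y)+R>0$, and take $\nu\le\Delta/8$. First note that $P_{Y'}\ne P_Y$. Otherwise we would have
$$I(Z;Y')=\mathbb E\log\frac{P(Y'|Z)}{P_Y(Y')}\le\mathbb E\log\frac{m(Y')}{P_Y(Y')}=H(Y)-R,$$
contrary to (8).

Write $\pi$ for empirical distributions, and $\mathbf z=\hat x(\mathbf y)$. For a small $\delta>0$, define
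$$\mathcal T=\{\mathbf y:\|\pi_{\mathbf y}-P_Y\|_1\le\delta\},\qquad\mathcal S_{\mathbf y}=\{\mathbf y':\|\pi_{\mathbf z,\mathbf y'}-\pi_{\mathbf z}P_{Y|X}\|_1\le\delta\}.$$
Here $\pi_{\mathbf z}P_{Y|X}$ denotes a joint distribution. If $\mathbf y\in\mathcal T$ and $\mathbf y'\in\mathcal S_{\mathbf y}$, then $\pi_{\mathbf z,\mathbf y'}$ is within $2\delta$ of $P_{ZY'}$. The shells therefore avoid $\mathcal T$ once $3\delta<\|P_Y-P_{Y'}\|_1$. By Hoeffding's inequality, $\Pr\{\mathbf Y\notin\mathcal T\}$ is exponentially small.

*Property (i).* On $\mathcal T$ we have $m(\mathbf y)\le P_Y^{\otimes n}(\mathbf y)\,e^{n(H(Y)-R+C\delta)}$. The sequence $\hat x(\mathbf Y)$ is i.i.d. It therefore has a given joint type $\pi$ with a fixed $\mathbf y'$ with probability at most $e^{-nI(\pi)}$, where $I(\pi)$ is the mutual information of $\pi$. Sum over the at most $(n+1)^{K^2}$ types within $2\delta$ of $P_{ZY'}$. By continuity, for small $\delta$ the sum in (i) is at most $e^{-n\Delta/2}\le e^{-4\nu n}$.

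*Property (ii).* If $d(\mathbf x,\mathbf z)>\delta n/4$, then $k(\mathbf x,\mathbf y)\le\theta^{\delta n/4}$. Otherwise, the mean of $\pi_{\mathbf z,\mathbf Y}$ given $\mathbf X=\mathbf x$ is within $\delta/2$ of $\pi_{\mathbf z}P_{Y|X}$. Hoeffding's inequality then shows that $1-P(\mathcal S_{\mathbf y}|\mathbf x)$ is exponentially small.

*Property (iii).* By (A1), there is a function $\psi$ with
$$\sum_yP(y|x)\psi(z,y)=\mathbf 1\{x\ne z\}\qquad\text{for all }x,z.$$
Take $\delta\le\tau/(2\|\psi\|_\infty)$. The statistic $\sum_i\psi(z_i,y'_i)$ is then at most $\tau n/2$ on $\mathcal S_{\mathbf y}$. Its mean given $\mathbf x$ is $d(\mathbf x,\mathbf z)>\tau n$. By Hoeffding's inequality, $P(\mathcal S_{\mathbf y}|\mathbf x)$ is exponentially small.

It remains to choose $\kappa\in(0,\gamma]$ below all the exponents obtained. ∎

### Proof of Lemma 5

Let $s=\lceil\sqrt{jn}\,\rceil$, so that $j<s\le2\sqrt{jn}$. For $0\le z\le2j/s$, use (A1) to define functions $f_{z,i}$ on $\mathcal Y$ by
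$$\sum_{y'}P(y'|x)f_{z,i}(y')=\big(P(y_i|x)/m(y_i)\big)^z\qquad\text{for all }x.$$
The right side is $1+O(z)$, so $f_{z,i}=1+O(z)$. Since $z\le2\sqrt{j/n}$, these functions are positive when $j/n$ is small enough.

Given any $x$, the function $f_{z,i}$ has mean at most one and variance $O(z^2)$. The product $f_z(\mathbf y')=\prod_if_{z,i}(y'_i)$ therefore satisfies
$$f_z>0,\qquad Tf_z=k(\cdot,\mathbf y)^z,\qquad T(f_z^2)\le(1+Cz^2)^n\le e^{Cj}.\tag{15}$$

Let $S$ be a sum of $s-j$ independent uniform signs. The identity $\cos^{s-j}\varphi=\mathbb E\cos S\varphi$ says that $v^{s-j}=\mathbb E\,\mathrm{Ch}_{|S|}(v)$ on $[-1,1]$. Define
$$\Pi(v)=\mathbb E\big[\mathrm{Ch}_{|S|}(v)\,\mathbf 1\{|S|\le j\}\big]=\sum_{l=0}^jb_lv^l .$$
On $[0,1]$, Hoeffding's inequality gives
$$|\Pi(v)-v^{s-j}|\le\Pr\{|S|>j\}\le2e^{-j^2/(2s)}\le2e^{-j^{3/2}/(4\sqrt n)}.$$
The recurrence $\mathrm{Ch}_{l+1}=2v\,\mathrm{Ch}_l-\mathrm{Ch}_{l-1}$ gives $\sum_l|b_l|\le3^j$.

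Put $G_{\mathbf y}=\sum_lb_lf_{(j+l)/s}$. With $v=k(\mathbf x,\mathbf y)^{1/s}$, we have $TG_{\mathbf y}(\mathbf x)=v^j\Pi(v)$ and $k(\mathbf x,\mathbf y)=v^s$. This proves the first bound.

Positivity in (15) gives $T|G_{\mathbf y}|(\mathbf x)\le3^jk(\mathbf x,\mathbf y)^{j/s}$, which implies the second bound. Minkowski's inequality and (15) give $T(G_{\mathbf y}^2)\le9^je^{Cj}$, which is the third. ∎

## References

[1] A. Zamani, P. Sadeghi, and M. Skoglund, "An information geometric approach to local information privacy with applications to max-lift and local differential privacy," arXiv:2501.11757, 2025.

[2] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly $\chi^2$-private data disclosure," *IEEE Trans. Inf. Forensics Security*, 2021.

[3] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500.

[4] M. Lopuhaä-Zwakenberg, H. Tong, and B. Škorić, "Data sanitisation protocols for the privacy funnel with differential privacy guarantees," arXiv:2008.13151.

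[5] A. Zamani, P. Sadeghi, and M. Skoglund, "Privacy-utility trade-offs under multi-level point-wise leakage constraints," arXiv:2601.04815, 2026.

[6] A. Zamani, S. Daei, P. Sadeghi, and M. Skoglund, "Sparse point-wise privacy leakage: Mechanism design and fundamental limits," arXiv:2601.07523, 2026.

[7] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded $\alpha$-lift leakage constraint with $\chi^2$-utility," arXiv:2610.13685, 2026.

[8] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," arXiv:1707.00810.

[9] L. Yu, "Rényi resolvability, noise stability, and anti-contractivity," arXiv:2402.07660.

[10] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," *Entropy*, 2023.

[11] M. Berta, H.-C. Cheng, and M. Tomamichel, "Second-order expansion of privacy amplification under $f$-divergence criteria," arXiv:2609.11794, 2026.

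[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," arXiv:1702.05574.

[13] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, 2020.

[14] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," in *Proc. FOCS*, 1994.

[15] P. Gopalan and A. Yehudayoff, "Inequalities and tail bounds for elementary symmetric polynomials with applications," preprint, 2014.

[16] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, 1999.

[17] A. Ashikhmin and A. Barg, "Binomial moments of the distance distribution: Bounds and applications," *IEEE Trans. Inf. Theory*, 1999.

[18] D. J. Newman and T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Math.*, 1976.

[19] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, 2014.

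[20] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.
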